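\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts

\usepackage{amsmath,amssymb,amsfonts}
\usepackage[utf8]{inputenc}
\usepackage{cite}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lie}{\mathrm{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}

\title{\LARGE \bf On passivity-based stabilization under arbitrarily slow sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We consider smooth plants that are passive about each constant input, with a coercive storage, and detectable in continuous time. If the storages are positive definite, one digital law, independent of the sampling period, keeps the loop passive and drives almost every state to the equilibrium at all but countably many periods, however long. A period-dependent feedback achieves the same convergence to open-loop unstable equilibria that are connected to the rest states through a set of equilibria, under nondegeneracy and linear controllability conditions. No analyticity, growth bound or conservation of energy is assumed. With bounded inputs neither exceptional set can be removed, and passivity about a single input can be insufficient at every period. The results are applied to port-Hamiltonian mechanical systems with arbitrary viscous friction and to a chain of pendula.
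\end{abstract}

\begin{keywords}
Sampled-data control, Passivity-based control, Stability of nonlinear systems.
\end{keywords}

\section{Introduction}

Passivity-based control (PBC) rests on two ingredients. A dissipation inequality shows that the stored energy cannot grow, and zero-state detectability (ZSD) shows that it can be extracted completely \cite{JQ,BIW,Ortega}. When the storage is proper the conclusion is global, whatever the growth of the nonlinearities.

The first ingredient is by now well understood under sampling. Passivity is recovered through averaged outputs \cite{average,MNT}, and Mattioni, Moreschini, Monaco and Normand-Cyrot \cite{source} extend this to feedback passivation, with a damping law, for periods $\delta$ below a threshold $T^\star$. Later works treat port-Hamiltonian structures \cite{MNMM}, underactuated mechanical systems \cite{MB} and negative imaginary systems \cite{SPV}.

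The second ingredient is more fragile, because an oscillation whose period divides $\delta$ looks like a rest state to the controller. For linear plants, Kalman, Ho and Narendra \cite{KHN} showed that only a discrete set of periods is pathological; see \cite{Sontag} for a bilinear counterpart. The frequency of a nonlinear oscillator varies with its amplitude, so that every $\delta$ may be pathological somewhere in the state space. The usual remedies are to sample fast on a bounded region \cite{NTK} or to assume a detectability property of the sampled model itself \cite{average,SPV}. This leaves a basic question. Can the stabilizing goal of PBC be met in the large, at a fixed and arbitrarily long period, under hypotheses on the continuous-time plant only?

We show that passivity and ZSD do not suffice: there is a lossless planar system that no zero-order-hold control can bring to rest from large states, at any period (Proposition \ref{prop:no}). The answer changes for plants that are passive about every constant input of an open set, with a coercive storage. If these storages are positive definite and ZSD holds, one law that does not depend on $\delta$ preserves passivity and gives convergence from almost every state at all but countably many periods (Theorem \ref{th:one}). For indefinite storages, almost global stabilization extends to unstable equilibria that are suitably connected to the rest states, now with a feedback that depends on $\delta$ (Theorem \ref{th:two}). These are nonlinear versions of the Kalman--Ho--Narendra theorem that allow any mixture of damped, undamped and unstable modes. To our knowledge they are new.

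Several ideas are borrowed. Updating a controller only when this lowers an energy function comes from reset control \cite{Bupp,PTZ}, and testing the condition on a clock is periodic event triggering \cite{HDT}. That few time steps can resonate with a flow is familiar in ergodic theory \cite{PS}; we need a version for single trajectories, with no invariant volume. The transfer between equilibria combines quasi-static deformation \cite{CT} with Arnold's transition chains \cite{Arnold}.

Section \ref{sec:recalls} introduces the class of plants and the problem. Section \ref{sec:main} proves the two theorems and shows their limits. Section \ref{sec:pH} specializes them to port-Hamiltonian systems, Section \ref{sec:ex} treats an example and Section \ref{sec:conc} concludes.
\smallskip

\emph{Notations.} Vector fields are smooth and $\Lie_f$ is the Lie derivative along $f$. For a function $S(x,u)$, $\nabla S$ and $\nabla^2S$ are the gradient and Hessian in $x$, and $\partial_uS$ is the row of derivatives in $u$. Finite sets are regarded as countable. ``Almost every'' refers to the Lebesgue measure, denoted by $\mathrm{vol}$. The upper density of $\Gamma\subset[0,\infty[$ is $\limsup_{T\to\infty}\mathrm{vol}(\Gamma\cap[0,T])/T$.

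\section{Recalls and Problem Statement}\label{sec:recalls}

\subsection{Passivity about constant inputs}

Let $\cU\subset\R^m$ be open, possibly bounded, and let
\begin{align}\label{sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\cU .
\end{align}
We write $\phi^u_t$ for the flow under the constant input $u$ and call $(\phi^u_t(x))_{t\geq0}$ a \emph{$u$-trajectory}. An \emph{equilibrium} is a pair $e=(x,u)$ with $f(x)+g(x)u=0$.

\begin{assumption}\label{A1}
There is a smooth $S:\R^n\times\cU\to\R$ with
\begin{align}\label{frozen}
\Lie_{f+gu}S(x,u)\leq0\quad\text{on }\R^n\times\cU .
\end{align}
Moreover, there is an open ball $U$, of center $u_\circ$ and radius $a$, with $\bar U\subset\cU$ and such that $S(x,u)\to+\infty$ as $\|x\|\to\infty$, uniformly in $u\in\bar U$.
\end{assumption}

\smallskip
If $u+v$ is applied with $u$ constant, then \eqref{frozen} gives
\begin{align}\label{supply}
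\dot S\leq y^\top v,\qquad y=g^\top(x)\nabla S(x,u).
\end{align}
For positive definite storages this is equilibrium-independent, or shifted, passivity \cite{HAP,Jaya}. Assumption \ref{A1} also allows multiple and unstable equilibria. It implies that $u$-trajectories with $u\in\bar U$ are bounded.

The dependence of $S$ on $u$ carries information on the output. Along a $u$-trajectory on which $S$ is constant, the left side of \eqref{frozen} is at its maximum, so its derivative in $u$ vanishes. This reads
\begin{align}\label{key}
\frac{\mathrm d}{\mathrm dt}\,\partial_uS(x(t),u)=-y^\top(t).
\end{align}
Hence $y\equiv0$ whenever both $S$ and $\partial_uS$ are constant along a $u$-trajectory.

\subsection{Sampled-data dynamics and problem statement}

When the input is held at $u_k$ on $[k\delta,(k+1)\delta[$, the samples $x_k=x(k\delta)$ obey
\begin{align}\label{sd}
x_{k+1}=\phi^{u_k}_\delta(x_k).
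\end{align}
A set is \emph{$\delta$-invariant} if every $\phi^u_\delta$ with $u\in\cU$ maps it into itself, wherever that map is defined. Let $\cR_\delta(x)$ be the closure of the set of states reachable from $x$ for \eqref{sd} in $k\geq0$ steps. By continuous dependence it is $\delta$-invariant.

The theorem of \cite{KHN} states that a controllable linear system remains controllable under sampling unless two of its eigenvalues differ by a nonzero multiple of $2\pi\mathrm i/\delta$. The same then holds for stabilizability. With the implicit function theorem one gets the following fact.

\smallskip
\noindent(C) \emph{If the linearization at an equilibrium $(x,u)$ is controllable then, for all but countably many $\delta$, the state $x$ has an open neighborhood in which every point can be steered to every other one by \eqref{sd}.}
\smallskip

We look for a nonlocal statement with the same restriction on $\delta$, namely a digital feedback under which a given equilibrium is stable and attracts almost every state.

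\section{Passivation and stabilization at long periods}\label{sec:main}

Both theorems rely on the fact that a substantial set of times can be missed by few periodic clocks.

\begin{proposition}\label{prop:count}
For all $d,\ell,b>0$ there is $N(d,\ell,b)<\infty$ with the following property. Let $\Gamma\subset[0,\infty[$ be measurable with upper density at least $d$. Then there are at most $N(d,\ell,b)$ periods $\delta\in\,]0,b]$ such that only finitely many instants $k\delta$ lie at distance less than $\ell$ from $\Gamma$.
\end{proposition}

\begin{proof}
By uniform approximation, there is a real $1$-periodic trigonometric polynomial $P$ with zero mean such that $P(s)\geq1$ whenever $\mathrm{dist}(s,\mathbb Z)\geq\ell/b$. Let $D$ be its degree. Take distinct periods $\delta_1,\dots,\delta_N$ as in the statement and set $Q(t)=\sum_iP(t/\delta_i)$. For all large $t\in\Gamma$ we have $Q(t)\geq N$, so the time average of $Q^2$ is at least $dN^2$.

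The average of $P(t/\delta_i)P(t/\delta_j)$ is zero unless $\delta_j/\delta_i$ is a ratio of two integers in $\{1,\dots,D\}$. For each $i$ this leaves at most $D^2$ indices $j$. Hence $dN^2\leq ND^2\max P^2$, which bounds $N$.
\end{proof}

\smallskip
Let $c:[t_0,\infty[\,\to\mathcal K$ be a uniformly continuous curve in a compact metric space. Call $p\in\mathcal K$ \emph{frequent} for $c$ if each neighborhood of $p$ is visited on a set of times of positive upper density.

\begin{lemma}\label{lem:freq}
Every closed set that $c$ visits with positive upper density contains a frequent point. A frequent point is a cluster point of the sequence $c(k\delta)$ for all but countably many $\delta$.
\end{lemma}

\begin{proof}
A compact set without frequent points is covered by finitely many open sets, each visited with density zero. This proves the first claim. Now let $p$ be frequent and let $\Gamma$ be the set of times at which $c$ is within $1/j$ of $p$. Choose $\ell$ so that $c$ moves by less than $1/j$ in any time up to $\ell$. By Proposition \ref{prop:count}, outside a countable set of periods, $c(k\delta)$ is within $2/j$ of $p$ infinitely often. Take the union of these countable sets over $j$.
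\end{proof}

\subsection{A passifying law independent of the period}

\begin{assumption}\label{A2}
For each $u\in U$, the function $S(\cdot,u)$ is nonnegative and has a single zero $x_e(u)$. Every $u$-trajectory with $y\equiv0$ converges to $x_e(u)$.
\end{assumption}

\smallskip
This is the usual ZSD condition, imposed on a ball of inputs that may be as small as desired. Put $x_\circ=x_e(u_\circ)$ and
\begin{gather*}
\beta(u)=\frac{\|u-u_\circ\|^2}{a^2-\|u-u_\circ\|^2},\\
W(x,u)=S(x,u)+\beta(u),\qquad S_d(x)=\min_{u\in U}W(x,u).
\end{gather*}
The function $W$ is the storage of the plant together with that of the hold device. Its sublevel sets are compact in $\R^n\times U$ and its only zero is $(x_\circ,u_\circ)$. The function $S_d$ is continuous.

\begin{lemma}\label{lem:ladder}
Under Assumptions \ref{A1} and \ref{A2} there are levels $(s_i)_{i\in\mathbb Z}$, strictly increasing from $0$ to $\infty$, and numbers $\ell_i,L_i>0$ with the following property. Along every $u$-trajectory that starts in $\{W\leq s_{i+1}\}$, each time interval of length $L_i$ contains an interval of length $3\ell_i$ on which $S_d<s_i$.
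\end{lemma}

\begin{proof}
Fix $s>0$. We claim that for some $\eta,L>0$ every $u$-trajectory starting in $\{W\leq s+\eta\}$ reaches $\{S_d<s-\eta\}$ within time $L$. Otherwise, letting $\eta\to0$ and $L\to\infty$, compactness yields a $u$-trajectory with $s\leq S_d\leq W\leq s$ for all $t\geq0$. On it $S$ is constant and $u$ minimizes $W(x(t),\cdot)$, so $\partial_uS=-\partial_u\beta$ is constant too. By \eqref{key}, $y\equiv0$, and Assumption \ref{A2} gives $S\equiv0$. Since $S\geq0$, this forces $\partial_uS=0$. Thus $\partial_u\beta=0$, $u=u_\circ$ and $s=0$, a contradiction.

Choose the levels so that each $[s_i,s_{i+1}]$ lies in one of the intervals $]s-\eta,s+\eta[$. The compact set $\{W\leq s_{i+1}\}$ is invariant under constant inputs. Hence each time interval of length $L$ contains an instant at which $S_d<s-\eta<s_i$. By uniform continuity, $S_d<s_i$ persists for a further time $3\ell_i\leq1$ that does not depend on the trajectory. Take $L_i=L+1$.
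\end{proof}

\smallskip
Fix a countable dense set $U_0\subset U$ containing $u_\circ$, and set $u_{-1}=u_\circ$. At the $k$th sampling instant let $i$ be the index with $s_i\leq W(x_k,u_{k-1})<s_{i+1}$, and apply the rule
\begin{align}\label{law}
\begin{cases}
u_k\in U_0\text{ with }W(x_k,u_k)<s_i&\text{if }S_d(x_k)<s_i,\\
u_k=u_{k-1}&\text{otherwise.}
\end{cases}
\end{align}
Any selection is allowed in the first line. If $W(x_k,u_{k-1})=0$, the input is kept. The rule involves neither $\delta$ nor the sampled model \eqref{sd}.

\smallskip
\begin{theorem}\label{th:one}
Let Assumptions \ref{A1} and \ref{A2} hold. Apply the input $\hat u(t)+v(t)$, where $\hat u$ is the held signal generated by \eqref{law} and $v$ is an external input.

(i) For every $\delta>0$ the closed loop is passive: with $y=g^\top(x)\nabla S(x,\hat u)$ and $t'\leq t$,
\begin{align*}
W(x(t),\hat u(t))-W(x(t'),\hat u(t'))\leq\int_{t'}^{t}y^\top v\,\mathrm ds .
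\end{align*}
For $v=0$ the equilibrium $(x_\circ,u_\circ)$ is Lyapunov stable.

(ii) There is a countable set $E$ such that, for every $\delta\in\,]0,\infty[\,\setminus E$ and $v=0$, one has $(x(t),\hat u(t))\to(x_\circ,u_\circ)$ for almost every $x(0)\in\R^n$.
\end{theorem}

\begin{proof}
Inequality \eqref{supply} holds between sampling instants, and updates lower $W$. This proves (i).

For $u\in U_0$ and $i\in\mathbb Z$, consider the compact sets $X=\{x:W(x,u)\leq s_{i+1}\}$ and
\begin{align*}
B_\delta(u,i)=\{x\in X:\ S_d(\phi^u_{k\delta}(x))\geq s_i\ \text{ for all }k\geq0\}.
\end{align*}
Given $x\in X$, let $\Gamma$ be the union of the middle thirds of the intervals that Lemma \ref{lem:ladder} provides in consecutive windows of length $L_i$. Its upper density is $\ell_i/L_i$. If $x\in B_\delta(u,i)$, no instant $k\delta$ is at distance less than $\ell_i$ from $\Gamma$. By Proposition \ref{prop:count}, $x$ lies in at most $N=N(\ell_i/L_i,\ell_i,b)$ of the sets $B_\delta(u,i)$ with $\delta\leq b$. Integrating over $X$ gives
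\begin{align*}
\sum_{\delta}\mathrm{vol}\,B_\delta(u,i)\leq N\,\mathrm{vol}\,X
\end{align*}
for every finite family of periods in $]0,b]$. Hence the set $E$ of periods for which some $B_\delta(u,i)$ has positive measure is countable.

Let $\delta\notin E$ and suppose that $W$ does not tend to zero along a solution. Being nonincreasing, it eventually stays in some $[s_i,s_{i+1}[$. From then on no update occurs, so the input is a constant $u\in U_0$ and $S_d(x_k)\geq s_i$. Some $x_k$ therefore lies in the null set $B_\delta(u,i)$. Now $x_k$ is the image of $x(0)$ under a finite composition of maps $\phi^{u'}_\delta$ with $u'\in U_0$. There are countably many such compositions, and each is a diffeomorphism onto its image. So $x(0)$ belongs to a countable union of null sets.
\end{proof}

\smallskip
\begin{remark}
Where the minimizer $\gamma(x)$ of $W(x,\cdot)$ is smooth, $\nabla S_d(x)=\nabla S(x,\gamma(x))$. Then $u=\gamma(x)+v$ is a continuous-time passifying feedback with target storage $S_d$, as in \cite{source}. Rule \eqref{law} can be realized by rounding this feedback and skipping the updates that would extract too little energy.
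\end{remark}

\begin{remark}
The instants $k\delta$ may be replaced by $\delta\tau_k$, for any sequence $0=\tau_0<\tau_1<\cdots$ tending to infinity. Then (ii) holds for almost every $\delta$. To see this, define $B_\delta$ with the times $\delta(\tau_k-\tau_j)$, $k\geq j$, for each $j$. For fixed $x$ and $T=\tau_k-\tau_j$, the closed set $\{\delta:x\in B_\delta\}$ misses an interval of length $3\ell_i/T$ inside every interval of length $L_i/T$. It therefore has no density point and is null. Fubini's theorem and the last paragraph of the proof conclude.
\end{remark}

\subsection{Open-loop unstable equilibria}

We now drop Assumption \ref{A2}. Near an unstable equilibrium the controller cannot simply hold its value and wait for a favorable phase, because the state would escape. We will carry a whole disc of unstable directions along, so that one of its points is always able to wait.

\begin{definition}\label{def:reg}
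An equilibrium is \emph{regular} if the Jacobian matrix $A$ of $f+gu$ at that point is invertible and $\nabla^2S$ is positive definite on the center subspace of $A$.
\end{definition}

\smallskip
Hyperbolic equilibria are regular, whatever their index.

\begin{assumption}\label{A3}
Let $e_\star=(x_\star,u_\star)$ be an equilibrium with stabilizable linearization.

(a) Every $u_\circ$-trajectory on which $S$ is constant and $y\equiv0$ converges to an equilibrium.

(b) There is a connected set $\cC\subset\R^n\times\cU$ of equilibria that contains $e_\star$ and all equilibria with input $u_\circ$. All but countably many points of $\cC$ are regular.

(c) The linearization is controllable at the nonregular points of $\cC$ and at the equilibria with input $u_\circ$.
\end{assumption}

\smallskip
\begin{theorem}\label{th:two}
Let Assumptions \ref{A1} and \ref{A3} hold. For all but countably many $\delta>0$ there is a Borel feedback $u_k=\gamma^\delta(x_k)\in\cU$ under which $x_\star$ is locally exponentially stable and attracts an open set $\mathcal B_\delta\subset\R^n$ of full measure. Moreover, each given state belongs to $\mathcal B_\delta$ for all but countably many $\delta$.
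\end{theorem}

\smallskip
Fact (C) cannot simply be applied along $\cC$. The eigenvalues vary on $\cC$, so a whole interval of periods may be pathological at one point or another. The next lemma crosses such points. Let $\cW(e)$ be the unstable manifold of $e=(x,u)$, that is, the set of states whose backward orbit under $\phi^u$ converges exponentially to $x$. It reduces to $\{x\}$ when there is no unstable eigenvalue.

\begin{lemma}\label{lem:transfer}
Under \eqref{frozen}, every regular equilibrium has a neighborhood with the following property. For any two equilibria $e',e''$ in it there is a countable set $E$ such that, for $\delta\notin E$, every closed $\delta$-invariant set $\cR$ that contains $\cW(e')$ contains $\cW(e'')$.
\end{lemma}

\begin{proof}
\emph{Step 1: normalization.} Since $A$ is invertible, the nearby equilibria are $(x_e(u),u)$, with $x_e$ smooth and $u$ in a small ball. Set $\xi=x-x_e(u)$, so that $\dot\xi=A(u)\xi+O(\|\xi\|^2)$ with $A(u)$ invertible. The left side of \eqref{frozen} is maximal at $x_e(u)$. Hence $A^\top(u)\nabla S=0$ and $\nabla S=0$ there. Subtracting a function of $u$, we may assume $S(x_e(u),u)=0$, and then $\partial_uS(x_e(u),u)=0$ as well. Along $u$-trajectories, uniformly in $u$,
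\begin{align}\label{mean}
S=O(\|\xi\|^2),\quad(\partial_uS)^\top=Z(u)\dot\xi+O(\|\xi\|^2)
\end{align}
for some matrix $Z(u)$.

Split $\xi=\xi_++\xi_0+\xi_-$ along the unstable, center and stable subspaces $E_+,E_0,E_-$ of $A$. Choose $\mu>0$ and an inner product that makes these subspaces orthogonal, with
\begin{align*}
\pm\langle A\xi_\pm,\xi_\pm\rangle\geq\mu\|\xi_\pm\|^2,\quad\langle A\xi_0,\xi_0\rangle\leq\tfrac\mu4\|\xi_0\|^2 .
\end{align*}
By regularity there are $c>0$ and $\varepsilon\in\,]0,\frac14]$ such that, near the given equilibrium,
\begin{align}\label{cone}
S\geq c\|\xi\|^2\quad\text{if }\|\xi_+\|,\|\xi_-\|\leq\varepsilon\|\xi\| .
\end{align}
Apply the center-stable manifold theorem \cite{Kelley} to the dynamics of $(\xi,u)$ with $\dot u=0$. It gives locally invariant graphs $\cM(u)=\{\xi_+=\psi(\xi_0+\xi_-,u)\}$, where $\psi$ is $C^1$, $\psi(0,u)=0$, and the derivative of $\psi$ vanishes at the given equilibrium. Take $\rho>0$ and the ball of inputs so small that, for $\|\xi\|\leq4\rho$, all of the above holds, $\psi$ is $\varepsilon$-Lipschitz, and the Jacobian of $f+gu$ is within $\mu\varepsilon/4$ of $A$.

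\emph{Step 2: trajectories on $\cM(u)$.} Put
\begin{align*}
\Lambda=\max\{S/c,\ \|\xi_-\|^2/\varepsilon^2\}.
\end{align*}
On $\cM(u)$ we have $\|\xi_+\|\leq\varepsilon\|\xi\|$, so \eqref{mean} and \eqref{cone} give $\|\xi\|^2\leq\Lambda=O(\|\xi\|^2)$. The first entry of the maximum never increases. When the second entry attains the maximum, $\|\xi\|\leq\|\xi_-\|/\varepsilon$, and therefore $\frac{\mathrm d}{\mathrm dt}\|\xi_-\|^2\leq-\mu\|\xi_-\|^2$. Thus $\Lambda$ is nonincreasing. A $u$-trajectory that starts on $\cM(u)$ with $\|\xi\|$ small enough, uniformly in $u$, stays in $\cM(u)\cap\{\|\xi\|\leq\rho\}$. If it starts with $S\leq w$, where $w\geq0$, then
\begin{align}\label{limsup}
\limsup_{t\to\infty}\|\xi(t)\|^2\leq w/c .
\end{align}
In particular $x_e(u)$ is stable on $\cM(u)$, so $A(u)$ has exactly $\dim E_+$ unstable eigenvalues.

\emph{Step 3: discs.} A \emph{disc} with center $z$ is a set
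\begin{align*}
\{z+\zeta+\varphi(\zeta):\ \zeta\in E_+,\ \|\zeta\|\leq\rho\},
\end{align*}
where $\varphi$ is $1$-Lipschitz with values in $E_0\oplus E_-$ and $\varphi(0)=0$. With the uniform metric on $(z,\varphi)$, the discs centered in a compact set form a compact space.

Let $d$ be the difference of two $u$-trajectories in $\|\xi\|\leq4\rho$. In the cone $\|d_0+d_-\|\leq\|d_+\|$, the norm $\|d_+\|$ grows at exponential rate at least $3\mu/4$. On the boundary of this cone, $\|d_0+d_-\|$ grows at rate at most $\mu/2$. So the cone is invariant, and Hadamard's graph transform \cite{HPS} applies in the following form. Let $\bar z$ be a relatively interior point of a disc $\cD$, and let its $u$-trajectory stay in $\|\xi\|\leq\rho$. For all large $t$, a neighborhood of $\bar z$ in $\cD$ is mapped by $\phi^u_t$ onto a disc $\cD(t)$ with center $\phi^u_t(\bar z)$. These neighborhoods decrease to $\bar z$ exponentially fast. Since velocities are bounded, $t\mapsto\cD(t)$ is Lipschitz.

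If $\bar z=x_e(u)$, the points of any limit of $\cD(t)$ converge backward exponentially to $x_e(u)$. By the dimension count of Step 2, this limit disc is a local unstable manifold. Two consequences follow. First, $\cW(x_e(u),u)$ contains a disc centered at $x_e(u)$. Second, a closed $\delta$-invariant set that contains any disc centered at $x_e(u)$ contains $\cW(x_e(u),u)$.

\emph{Step 4: the chain.} Let $u',u''$ be the inputs of $e',e''$. Set $\Delta=u''-u'$ and, for a large integer $N$, $u^j=u'+j\Delta/N$. Define
\begin{align*}
w_0=0,\qquad w_{j+1}=(1+K_1/N)w_j+K_2/N^2,
\end{align*}
where the constants $K_1,K_2$ are fixed below and do not depend on $N$ or $j$. Then $w_j\leq K_2e^{K_1}/N$ for $j\leq N$. We construct discs $\cD_j$ with centers $z_j\in\cM(u^j)$, \emph{independent of $\delta$ and $\cR$}, such that
\begin{subequations}\label{ind}
\begin{gather}
S(\cdot,u^j)\leq w_j\text{ on }\cD_j,\quad\|z_j-x_e(u^j)\|^2\leq w_j/c,\label{inda}\\
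\partial_uS(z_j,u^j)\Delta\leq K_1w_j+1/N,\label{indb}
\end{gather}
\end{subequations}
and $\cD_j\subset\cR$ for $\delta$ outside a countable set that does not depend on $\cR$.

For $\cD_0$ take a disc in $\cW(e')$ centered at $x_e(u')$. On it $S\leq0$ by \eqref{frozen}.

Suppose $\cD_j$ is given. As graphs in the coordinate $x$, the sets $\cM(u^j)$ and $\cM(u^{j+1})$ differ by $O(1/N)$. Since $\psi$ is $\varepsilon$-Lipschitz and $\varphi$ is $1$-Lipschitz, the contraction principle gives a point $\bar z\in\cD_j\cap\cM(u^{j+1})$ with $\|\bar z-z_j\|=O(1/N)$. By Taylor's formula and \eqref{ind},
\begin{align*}
S(\bar z,u^{j+1})&\leq S(\bar z,u^j)+\frac{\partial_uS(z_j,u^j)\Delta}{N}+O(N^{-2})\\
&\leq w_{j+1},
\end{align*}
which fixes $K_2$. As $\|\bar z-x_e(u^{j+1})\|=O(N^{-1/2})$, Steps 2 and 3 apply to the $u^{j+1}$-trajectory of $\bar z$ and produce discs $\cD(t)$.

Along this trajectory $\dot\xi$ has zero time average. By \eqref{mean} and \eqref{limsup}, the upper time average of $\partial_uS\,\Delta$ is at most $K_1w_{j+1}$, which fixes $K_1$. This bounded function is therefore at most $K_1w_{j+1}+1/N$ on a set of positive upper density. By Lemma \ref{lem:freq}, the curve $\cD(t)$ has a frequent point $\cD_{j+1}$ whose center satisfies \eqref{indb}. It satisfies \eqref{inda} by \eqref{limsup}, and because $S$ is nonincreasing while the preimages of $\cD(t)$ shrink to $\bar z$. If $\cD_j\subset\cR$, then $\cD(k\delta)\subset\cR$ for all large $k$. By Lemma \ref{lem:freq} again, $\cD_{j+1}\subset\cR$ once countably many further periods are removed.

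Let $E$ be the union of the removed sets over all $j$ and $N$, and let $\delta\notin E$. As $N\to\infty$, the final discs $\cD_N$ accumulate at a disc centered at $x_e(u'')$ and contained in $\cR$. Step 3 gives $\cW(e'')\subset\cR$.
\end{proof}

\smallskip
We can now prove Theorem \ref{th:two}.

\begin{proof}
\emph{Step 1: reaching a rest state.} Fix $x\in\R^n$. Let $\cR_*$ be the set of states that belong to $\cR_\delta(x)$ for all but countably many $\delta$. It is closed and contains $x$. By Lemma \ref{lem:freq}, if $z\in\cR_*$ and $u\in\bar U$, the frequent points of the $u$-trajectory of $z$ lie in $\cR_*$. These points form a nonempty set that is forward invariant under $\phi^u$.

For each integer $j\geq1$ let $(z^j,u^j)$ minimize
\begin{align*}
S(z,u)+j\|u-u_\circ\|^2\quad\text{over }\cR_*\times\bar U .
\end{align*}
The minimum exists by coercivity and is at most $S(x,u_\circ)$. Hence the minimizers are uniformly bounded and $u^j\to u_\circ$. Replace $z^j$ by a frequent point of its $u^j$-trajectory. By \eqref{frozen}, the whole $u^j$-trajectory of the new point consists of minimizers. Along it $S$ is constant and, once $u^j\in U$, so is $\partial_uS=-2j(u^j-u_\circ)^\top$.

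A subsequence of these trajectories converges to a $u_\circ$-trajectory in $\cR_*$ on which $S$ and $\partial_uS$ are constant. By \eqref{key} and Assumption \ref{A3}(a), there is an equilibrium $e_\circ=(x_\circ,u_\circ)$ with $x_\circ\in\cR_*$.

\emph{Step 2: moving along $\cC$.} Choose a countable dense set $\cC_0\subset\cC$ that contains $e_\circ$ and $e_\star$. Cover the regular points of $\cC$ by countably many neighborhoods from Lemma \ref{lem:transfer}. Remove the exceptional periods of that lemma for all pairs of points of $\cC_0$ lying in a common neighborhood. Remove also those of (C) at $e_\circ$ and at the nonregular points, and those with $x_\circ\notin\cR_\delta(x)$. Only countably many periods are lost.

Fix any other $\delta$ and call $e\in\cC_0$ \emph{reached} if $\cW(e)\subset\cR_\delta(x)$. If $\cR_\delta(x)$ meets a neighborhood given by (C), it contains it. By invariance it then contains the unstable manifolds of all equilibria whose state lies in that neighborhood. Thus $e_\circ$ is reached. Moreover, every point of $\cC$, regular or not, has a neighborhood in which either all or none of the points of $\cC_0$ are reached. The closures in $\cC$ of the reached and of the unreached points are therefore disjoint, and they cover $\cC$. By connectedness $e_\star$ is reached. So, for each $x$,
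\begin{align}\label{pointwise}
x_\star\in\cR_\delta(x)\quad\text{for all but countably many }\delta .
\end{align}

\emph{Step 3: exchanging states and periods.} The pairs $(x,\delta)$ from which a given open ball can be reached form an open set. Hence $\{(x,\delta):x_\star\notin\cR_\delta(x)\}$ is Borel. By \eqref{pointwise}, its section over each $x$ is countable. The Lusin--Novikov theorem \cite[Theorem 18.10]{Kechris} states that such a set is a countable union of graphs of Borel functions $\delta=\beta_i(x)$, defined on Borel sets. The level sets of each $\beta_i$ are disjoint, so only countably many have positive measure. Thus, for all but countably many $\delta$, one has $x_\star\in\cR_\delta(x)$ for almost every $x$.

\emph{Step 4: the feedback.} Remove also the pathological periods of the linearization at $e_\star$. A linear sampled feedback with values in $\cU$ then makes $x_\star$ exponentially stable on an open invariant neighborhood $O$. Let $\mathcal B_\delta$ be the set of states that can be steered into $O$ in finitely many steps. It is open and contains every $x$ with $x_\star\in\cR_\delta(x)$. On $\mathcal B_\delta\setminus O$, let $\gamma^\delta(x)$ be the first element, in a fixed enumeration of $\mathbb Q^m\cap\cU$, that lowers the least number of steps needed to enter $O$. Such an element exists by continuity. Set $\gamma^\delta=u_\circ$ outside $\mathcal B_\delta$. This Borel feedback has the required properties, and convergence between samples follows from continuous dependence.
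\end{proof}

\begin{remark}
Unlike \eqref{law}, the feedback $\gamma^\delta$ depends on $\delta$ and on the exact sampled model. It is not claimed to preserve a prescribed storage.
\end{remark}

\subsection{Limits of the results}

It is not enough to have \eqref{frozen} at the single input $u_\circ$.

\begin{proposition}\label{prop:no}
There is a smooth planar system \eqref{sys} with $\cU=\R$ and controllable linearization at the origin, which is lossless and ZSD with storage $\frac12\|x\|^2$, and which has the following property. For every $\delta>0$, the set $\{\|x\|\geq r_0\}$ is $\delta$-invariant for some $r_0>0$.
\end{proposition}

\begin{proof}
In polar coordinates $(r,\theta)$ let
\begin{align*}
f=\omega(r)\partial_\theta,\quad g=\chi(r)\partial_{x_1}+(1-\chi(r))\cos\theta\,(\partial_r-\partial_\theta).
\end{align*}
Here $\omega>0$ and $\chi$ are smooth, with $\omega=\chi=1$ for $r\leq1$, and $\omega=e^{\varepsilon r}$, $\chi=0$ for $r\geq2$. Then $\dot r=u\cos\theta$. So the flows are complete, and the system is lossless and ZSD with output $x_1$.

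Start on a circle $r=r_0\geq30$ with a constant input. Put $\sigma=r-r_0$ and rescale time and input by $e^{\varepsilon r_0}$. While $r\geq2$,
\begin{align}\label{model}
\dot\sigma=u\cos\theta,\quad\dot\theta=e^{\varepsilon\sigma}-u\cos\theta,\quad\sigma(0)=0 .
\end{align}
We claim that, for small $\varepsilon>0$, all $u\in\R$ and all $\theta_0=\theta(0)$, one has $|\sigma|\leq8\pi$ on $[0,2\pi]$ and $\sigma(2\pi)\geq0$.

Let $|u|\leq4$. The first bound is clear. The analytic function $\sigma(2\pi)$ of $(\varepsilon,u,\theta_0)$ vanishes at $u=0$ together with its $u$-derivative. So it equals $u^2Q(\varepsilon,u,\theta_0)$ with $Q$ continuous. For $\varepsilon=0$ we have $\sigma(2\pi)=2\pi-(\theta(2\pi)-\theta_0)$. A full turn of $\theta$ takes time $2\pi/\sqrt{1-u^2}$ if $|u|<1$ and is impossible otherwise. Hence $Q(0,u,\theta_0)>0$ for $u\neq0$, and $Q(0,0,\theta_0)=\pi$. By compactness $Q>0$ for small $\varepsilon$.

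Let $|u|>4$ and assume $e^{5\pi\varepsilon}\leq3/2$. While $|\sigma|\leq5\pi$, we have $\dot\theta>0$ where $\cos\theta=0$, and $\dot\theta<0$ on the arcs of length $2\pi/3$ where $u\cos\theta\geq|u|/2$. Therefore $-\pi\leq\theta-\theta_0\leq4\pi/3$. Adding the two equations in \eqref{model} gives
\begin{align*}
\tfrac23t-\tfrac{4\pi}3\leq\sigma(t)\leq\tfrac32t+\pi .
\end{align*}
So $|\sigma|\leq4\pi$ on $[0,2\pi]$ and $\sigma(2\pi)\geq0$. The claim is proved.

Let $\tau=2\pi e^{-\varepsilon r_0}$ and $D=\{r<r_0\}$. By the claim, the connected set $\phi^u_{-\tau}(D)$ misses the circle $\partial D$. It contains $\phi^u_{-\tau}(0)$, which lies in $D$ because no trajectory goes from $\partial D$ to the origin within time $\tau$. Hence $\phi^u_{-\tau}(D)\subset D$ for all $u$, and the complement of $D$ is $\tau$-invariant. Given $\delta$, choose $r_0\geq30$ so that $\delta/\tau$ is an integer.
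\end{proof}

\smallskip
With bounded inputs, both exceptional sets are needed.

\begin{proposition}\label{prop:sharp}
Let $E\subset\,]0,\infty[$ be countable and let $\cU$ be a bounded open interval containing $0$. There is a planar system that satisfies Assumptions \ref{A1}--\ref{A3} with $u_\circ=0$ and $e_\star=(0,0)$, and has the following properties. For every $\delta>0$, some nonzero state is fixed by all maps $\phi^u_\delta$, $u\in\cU$. For every $\delta\in E$, a nonempty open set of states is fixed by all these maps.
\end{proposition}

\begin{proof}
For any smooth $\lambda>0$, the system
\begin{align*}
\lambda(x)\dot x_1=x_2,\qquad\lambda(x)\dot x_2=u-x_1
\end{align*}
satisfies the assumptions with $S=\frac12((x_1-u)^2+x_2^2)$ and $\cC=\{e_\star\}$. Let the sequence $(d_j,b_j)$ list infinitely often each pair $(d,0)$ with $d\in E$ and each pair $(d,1)$ with $d>0$ rational. Put $R_j=10^j$. On the disjoint annuli $R_j/2\leq\|x\|\leq3R_j$ prescribe the positive values
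\begin{align*}
\lambda(x)=\frac{d_j}{2\pi}\Big(1+b_j\frac{3x_2^2-x_1^2}{10R_j^2}\Big).
\end{align*}
For large $j$ and $R_j\leq\|x\|\leq2R_j$, each $u$-trajectory through $x$ is a circle inside the $j$th annulus, with center $(u,0)$ and some radius $R$. Integrating $\lambda$ over the angle, its period is
\begin{align*}
d_j\big(1+b_j(R^2-u^2)/(10R_j^2)\big).
\end{align*}
For $b_j=0$ this equals $d_j$, which gives the open sets. For $b_j=1$ and $x=(0,s)$ we have $R^2-u^2=s^2$. The period is then independent of $u$ and covers $[1.1d_j,1.4d_j]$ as $s$ varies. These intervals cover $]0,\infty[$.
\end{proof}

\section{The case of port-Hamiltonian systems}\label{sec:pH}

Inequality \eqref{frozen} holds with $S=H-u^\top C$ for all port-Hamiltonian dynamics of the form
\begin{align*}
\dot x=(J(x)-R(x))\nabla\big(H(x)-u^\top C(x)\big),
\end{align*}
where $J=-J^\top$ and $R=R^\top\succeq0$. The basic instance is the mechanical system
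\begin{align}\label{mech}
\dot q=M^{-1}(q)p,\quad\dot p=-\nabla_q(H-u^\top C(q))-D(q)\dot q
\end{align}
with $H=\frac12p^\top M^{-1}(q)p+V(q)$, inertia matrix $M\succ0$ and friction matrix $D=D^\top\succeq0$. Here $y=\dot C$. The number of inputs and the rank of $D$ are arbitrary. Call an equilibrium \emph{degenerate} if the Hessian of $V-u^\top C$ is singular there.

\smallskip
\begin{theorem}\label{th:mech}
Suppose that $V-u^\top C\to+\infty$ as $\|q\|\to\infty$, uniformly for $u$ near some $u_\circ\in\cU$. Suppose that every motion of \eqref{mech} under $u_\circ$ with $\dot C\equiv0$ and $D\dot q\equiv0$ is at rest. Let $\cC$ be a connected set of equilibria that contains those with input $u_\circ$ and has countably many degenerate points. Assume that the linearization is controllable at the equilibria with input $u_\circ$ and at the degenerate points of $\cC$. Then the conclusion of Theorem \ref{th:two} holds at every point of $\cC$ with stabilizable linearization.
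\end{theorem}

\begin{proof}
Assumptions \ref{A1} and \ref{A3}(a) follow from the hypotheses, since $\dot S=-\dot q^\top D\dot q$ under constant inputs. It remains to show that nondegenerate equilibria are regular. The linearization is $M\ddot q+D\dot q+Gq=0$ with $G$ symmetric and nonsingular, so $A$ is invertible.

Let $V_0$ be the span of the real vectors $z$ with $Dz=0$ and $Gz=\omega^2Mz$ for some $\omega>0$. The matrices $M^{-1}G$ and $M^{-1}D$ are self-adjoint for the inner product defined by $M$, and they preserve $V_0$. So the linearization decouples over $V_0$ and its $M$-orthogonal complement.

Suppose $(G-\omega^2M+\mathrm i\omega D)z=0$ with real $\omega\neq0$. Multiplying by $\bar z^\top$ and taking the imaginary part gives $Dz=0$. Hence the real and imaginary parts of $z$ lie in $V_0$. The center subspace is therefore $\{q,\dot q\in V_0\}$. On it the Hessian form $q^\top Gq+\dot q^\top M\dot q$ of $S$ is positive definite.
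\end{proof}

\section{A chain of pendula as an example}\label{sec:ex}

Consider $\nu$ gravity pendula mounted on a hardening elastic shaft. The shaft is clamped at one end and a torque acts on the pendulum at the other end. This is \eqref{mech} with $M=I$, $C=q_1$, $D=\mathrm{diag}(r_i)$ and
\begin{align*}
V(q)=\sum_{i=1}^\nu\big(a_i(1-\cos q_i)+P(q_i-q_{i+1})\big),
\end{align*}
where $q_{\nu+1}=0$, $P(s)=s^2/2+s^4/4$, and $a_i,r_i\geq0$ are arbitrary. The equations of motion are
\begin{align*}
\ddot q_i+r_i\dot q_i+a_i\sin q_i+P'(q_i-q_{i+1})=P'(q_{i-1}-q_i),
\end{align*}
with the right side replaced by $u$ for $i=1$.

The potential $V-uq_1$ is coercive, uniformly for bounded $u$. If $u$ and $q_1$ are constant, the equations show in turn that $q_2,\dots,q_\nu$ are constant. The Hessian $G$ is tridiagonal with nonzero off-diagonal entries. Hence $(\lambda^2I+\lambda D+G)z=0$ and $z_1=0$ imply $z=0$, and the linearization at every equilibrium is controllable by the Hautus test.

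Solving the equilibrium equations backward from $q_\nu=s$ shows that the equilibria form one analytic curve $(q(s),u(s))$, with
\begin{align*}
u(s)=P'(s)+\textstyle\sum_ia_i\sin q_i(s).
\end{align*}
In particular $|u(s)|\to\infty$ as $|s|\to\infty$. A null vector of $G$ must be a multiple of $q'(s)$, so the degenerate points are the zeros of $u'$, which are isolated. Given any target equilibrium, let $\cC$ be a compact arc of the curve that contains the target and all points with $u=0$. Let $\cU$ be a bounded open interval containing the inputs of $\cC$. Theorem \ref{th:mech} applies with $u_\circ=0$. Thus every equilibrium of the chain, stable or not, is almost globally stabilizable by one bounded torque at all but countably many sampling periods.

\smallskip
\emph{Connectedness.} Take $\nu=1$, $r_1>0$ and $a_1$ so large that $V$ has two nondegenerate local minima. If $\cU$ is a small interval around $0$, each minimum has a compact neighborhood that all constant-input flows bring uniformly into its interior. Both neighborhoods are $\delta$-invariant for all large $\delta$. So the connectedness of $\cC$ cannot be dropped.

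\smallskip
\emph{Comparison with damping at every sample.} Take $\nu=1$ and $a_1=r_1=0$. The damping equality of \cite{source} becomes
\begin{align}\label{damp}
\delta v_k+\kappa(q_{k+1}-q_k)=0 .
\end{align}
The period of the free motion tends to zero as the energy grows. So, for every $\delta$, there is a level $H=H_r>0$ whose period divides $\delta$. For small $\kappa>0$ and states near this level, \eqref{damp} has a unique solution with $|v_k|\leq1$. This solution is smooth and vanishes on the level, so $v_k=O(H(x_k)-H_r)$. Consequently, for some $K>0$,
\begin{align*}
H(x_{k+1})-H(x_k)=-\delta v_k^2/\kappa\geq-K(H(x_k)-H_r)^2 .
\end{align*}
A thin open annulus just above the level $H_r$ is therefore invariant, and none of its states converges to the origin. On the other hand, $V''>0$ here, so Assumption \ref{A2} holds with $S=H-uq-\min_q(V(q)-uq)$. By Theorem \ref{th:one}, rule \eqref{law} carries almost every trajectory across all resonant levels, at all but countably many periods.

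\section{Conclusions and Perspectives}\label{sec:conc}

For coercive plants that are passive about each constant input, continuous-time detectability conditions give almost global digital stabilization at all but countably many periods. With positive definite storages this is achieved by a passive law that does not depend on the period. Unstable targets are reached along connected sets of equilibria, under the conditions of Assumption \ref{A3}. Passivity about one input does not suffice.

The results are qualitative. They provide no convergence time or robustness margin that is uniform in $\delta$, and the feedbacks are in general discontinuous. Estimating the time lost near resonances is a natural next step. It also remains open whether, for unstable targets, almost global convergence at long periods can be combined with the monotonicity of a prescribed shaped energy.

\begin{thebibliography}{99}

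\bibitem{JQ} V. Jurdjevic and J. P. Quinn, ``Controllability and stability,'' \emph{J. Differential Equations}, vol. 28, 1978.

\bibitem{BIW} C. I. Byrnes, A. Isidori and J. C. Willems, ``Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems,'' \emph{IEEE Trans. Automat. Control}, vol. 36, 1991.

\bibitem{Ortega} R. Ortega, A. J. van der Schaft, I. Mareels and B. Maschke, ``Putting energy back in control,'' \emph{IEEE Control Syst. Mag.}, vol. 21, 2001.

\bibitem{average} S. Monaco and D. Normand-Cyrot, ``Nonlinear average passivity and stabilizing controllers in discrete time,'' \emph{Systems Control Lett.}, vol. 60, 2011.

\bibitem{MNT} S. Monaco, D. Normand-Cyrot and F. Tiefensee, ``Sampled-data stabilization; a PBC approach,'' \emph{IEEE Trans. Automat. Control}, vol. 56, 2011.

\bibitem{source} M. Mattioni, A. Moreschini, S. Monaco and D. Normand-Cyrot, ``On feedback passivation under sampling,'' arXiv:2103.10078, 2021.

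\bibitem{MNMM} S. Monaco, D. Normand-Cyrot, M. Mattioni and A. Moreschini, ``Nonlinear Hamiltonian systems under sampling,'' \emph{IEEE Trans. Automat. Control}, vol. 67, 2022.

\bibitem{MB} M. Mattioni and P. Borja, ``Digital passivity-based control of underactuated mechanical systems,'' preprint, 2025.

\bibitem{SPV} K. Shi, I. R. Petersen and I. G. Vladimirov, ``Discrete-time negative imaginary systems from ZOH sampling,'' arXiv:2312.05419, 2023.

\bibitem{KHN} R. E. Kalman, Y. C. Ho and K. S. Narendra, ``Controllability of linear dynamical systems,'' \emph{Contributions to Differential Equations}, vol. 1, 1963.

\bibitem{Sontag} E. D. Sontag, ``An eigenvalue condition for sampled weak controllability of bilinear systems,'' \emph{Systems Control Lett.}, vol. 7, 1986.

\bibitem{NTK} D. Ne\v{s}i\'c, A. R. Teel and P. V. Kokotovi\'c, ``Sufficient conditions for stabilization of sampled-data nonlinear systems via discrete-time approximations,'' \emph{Systems Control Lett.}, vol. 38, 1999.

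\bibitem{Bupp} R. T. Bupp, D. S. Bernstein, V. Chellaboina and W. M. Haddad, ``Resetting virtual absorbers for vibration control,'' \emph{J. Vibration and Control}, vol. 6, 2000.

\bibitem{PTZ} C. Prieur, S. Tarbouriech and L. Zaccarian, ``Lyapunov-based hybrid loops for stability and performance of continuous-time control systems,'' \emph{Automatica}, vol. 49, 2013.

\bibitem{HDT} W. P. M. H. Heemels, M. C. F. Donkers and A. R. Teel, ``Periodic event-triggered control for linear systems,'' \emph{IEEE Trans. Automat. Control}, vol. 58, 2013.

\bibitem{PS} C. Pugh and M. Shub, ``Ergodic elements of ergodic actions,'' \emph{Compositio Math.}, vol. 23, 1971.

\bibitem{CT} J.-M. Coron and E. Tr\'elat, ``Global steady-state controllability of one-dimensional semilinear heat equations,'' \emph{SIAM J. Control Optim.}, vol. 43, 2004.

\bibitem{Arnold} V. I. Arnold, ``Instability of dynamical systems with several degrees of freedom,'' \emph{Soviet Math. Dokl.}, vol. 5, 1964.

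\bibitem{HAP} G. H. Hines, M. Arcak and A. K. Packard, ``Equilibrium-independent passivity: a new definition and numerical certification,'' \emph{Automatica}, vol. 47, 2011.

\bibitem{Jaya} B. Jayawardhana, R. Ortega, E. Garc\'ia-Canseco and F. Casta\~nos, ``Passivity of nonlinear incremental systems: application to PI stabilization of nonlinear RLC circuits,'' \emph{Systems Control Lett.}, vol. 56, 2007.

\bibitem{Kelley} A. Kelley, ``The stable, center-stable, center, center-unstable, unstable manifolds,'' \emph{J. Differential Equations}, vol. 3, 1967.

\bibitem{HPS} M. W. Hirsch, C. C. Pugh and M. Shub, \emph{Invariant Manifolds}, Lecture Notes in Math. 583. Springer, 1977.

\bibitem{Kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}. Springer, 1995.

\end{thebibliography}

\end{document}
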